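# Tight Bounds on Expert Evaluations in Additive Expert Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive expert ensemble of Kolter and Maloof starts a new copy of a base learner after each mistake, and stays within a constant factor of the actual performance of every copy. It evaluates all of its copies on every example. We determine how many evaluations this guarantee requires, in expectation, for a black-box base learner and a stream of length $T$ fixed in advance. For large $T$, a factor $1+\varepsilon$ costs $\Theta(\varepsilon^{-2}\log T)$ evaluations per step, and a factor $\rho\ge2$ costs $\Theta(\log T/\log\rho)$. If only copies with at most $\tilde m$ mistakes matter, a sufficiently large constant factor costs $\Theta(\min\{\tilde m,\ \log T,\ \log\tilde m+\log\log T\})$. In that setting deterministic algorithms need $\Omega(\min\{\tilde m,T\})$ evaluations, and every pruning rule must keep that many experts. Our algorithm, **MergeExp**, merges old experts into groups instead of discarding them. For base learners with additive sufficient statistics, it runs in polylogarithmic amortized time per example.

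## 1. Introduction

An online algorithm receives a labeled example $(\mathbf x_0,y_0)$. Then, for $t=1,\dots,T$, it sees $\mathbf x_t$, predicts $\hat y_t$, and learns $y_t$. The concept behind the labels may change at any time. The algorithm has access to a *base learner*, and we call the copy of this learner whose training starts with example $s$ *expert $s$*.

The **AddExp** algorithm (Kolter & Maloof, 2005) adds expert $s$ to a weighted ensemble whenever it errs at step $s$. If that expert goes on to make $m$ mistakes, AddExp makes $O(m+1)$ over the same period. This bound assumes nothing about the base learner and does not grow with $T$. Its cost is that an ensemble of $N$ experts makes $N$ evaluations per example, and on noisy data $N$ grows linearly with time. Given a bound $\tilde m$ on $m$, Kolter and Maloof reduce the ensemble to $O(\tilde m)$ experts by pruning the oldest.

We show that no pruning rule improves on this by more than a constant factor, but that the number of evaluations can still be reduced exponentially. We treat the base learner as a black box, fix the stream in advance, and require an expected mistake bound of $\rho m+b$, with $b$ independent of $T$. Our main result is that, for large $T$, the optimal number of evaluations per step is $\Theta(\varphi(\rho)\log T)$, where

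$$\varphi(\rho)=\begin{cases}(\rho-1)^{-2}&1<\rho\le2,\\ 1/\log_2\rho&\rho\ge2.\end{cases}$$

For continuous classes, where an expert is added after each loss of at least $\tau\le1/2$, the optimal number for $\rho$ near 1 is larger by a factor $\Theta(1/\tau)$. When $\tilde m$ is known and $\rho,b$ are large enough constants, the optimal number for discrete classes is

$$\Theta\big(\min\{\tilde m,\ \log T,\ \log\tilde m+\log\log T\}\big).$$

These results count evaluations, not training or storage. For learners such as naive Bayes and least squares, all experts can share their training, so the savings carry over to running time.

## 2. Background and Related Work

AddExp descends from Weighted Majority (Littlestone & Warmuth, 1994). Later algorithms for growing ensembles also compete with the actual loss of each expert (Shalizi et al., 2011; Mourtada & Maillard, 2017), and they too consult every expert at every step.

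Algorithms for adaptive regret keep only $O(\log T)$ copies of the base learner (Hazan & Seshadhri, 2009; György et al., 2012; Daniely et al., 2015), or $O(\log\log T)$ with somewhat larger regret (Lu & Hazan, 2022). They cover an interval with other copies and apply the base learner's worst-case regret bound to each. They do not compete with the actual performance of a discarded copy, and Theorem 5.1 shows that they cannot.

In prediction with limited advice, only a few of $n$ fixed experts are consulted per step (Seldin et al., 2014). Two queries give regret $\sqrt{n|I|}$, up to logarithmic factors, on every interval $I$ (Lu et al., 2024; Braverman et al., 2026). In an additive ensemble, both $n$ and $|I|$ are at least the number of mistakes on $I$, so such a bound is vacuous. To our knowledge, the best previous evaluation counts for the guarantee of AddExp were $N$ in general and $O(\tilde m)$ for known $\tilde m$.

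We use several known tools:

- Our merging schedule is the exponential histogram of Datar et al. (2002).
- Inactive groups are treated as sleeping specialists (Freund et al., 1997).
- Within a group we run a bandit algorithm with the polynomial weights of Audibert and Bubeck (2009) and the truncation of Allenberg et al. (2006). Zhang (2026) has already obtained small-loss bandit regret without logarithmic factors, also using such weights. We claim no new bandit rate, but we prove Lemma 3.1 because we need an inequality that holds for every outcome of the random draws.
- Lemma 3.7 uses a change of measure in the manner of Auer et al. (2002).

## 3. MergeExp for Discrete Classes

Labels lie in a finite set. The stream and the base learner, including any random seed it uses, are fixed before the run. For $s<t$, let $\xi_{t,s}$ be the prediction on $\mathbf x_t$ of the base learner trained on examples $s,\dots,t-1$, and let $\ell_{t,s}=[\xi_{t,s}\ne y_t]$.

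An *evaluation* at step $t$ reveals $\xi_{t,s}$ for one chosen $s<t$. Evaluations may be adaptive and may come before or after $y_t$ is revealed. They are the algorithm's only access to the base learner.

Expert $s$ is *added* if $s=0$ or the algorithm errs at step $s$, and we denote this event by $A_s$. Let $N\le T+1$ be the number of experts added so far. Let $M(s,t)$ and $m(s,t)$ be the numbers of mistakes made by the algorithm and by expert $s$ in steps $s+1,\dots,t$. An algorithm is **$(\rho,b)$-competitive** if, for every base learner, every stream, and all $s<t$ with $\Pr(A_s)>0$,

$$\mathbb E[M(s,t)\mid A_s]\le\rho\,m(s,t)+b.\tag{1}$$

It is competitive **up to $\tilde m$** if (1) is required only when $m(s,t)\le\tilde m$. We always take $\rho>1$ and $b\ge1$. Our upper bounds hold even conditionally on the whole run through step $s$, so they apply when $s$ is the first mistake on a new concept. Inside asymptotic notation, $\log x$ means $\log(2+x)$.

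MergeExp (Figure 1) partitions the added experts into weighted groups. A group on *level* $j$ has $2^j$ members. Only groups on a chosen set of *active* levels take part in prediction, and each of them evaluates a single member, picked by the procedure **Select** (Figure 2).

> **Algorithm MergeExp**$(\eta,k,J)$
>
> **Parameters:** $\eta\in(0,1/10]$; an integer $k\ge1$; a set $J$ of active levels with $0\in J$.
>
> **Initialization:** Put expert 0 in a group on level 0 with weight 1.
>
> For $t=1,\dots,T$:
>
> 1. Each active group $B$ picks a member using its own copy of Select and evaluates it, obtaining $\xi_B$. Let $v_B$ be its weight $w_B$ divided by the total active weight.
> 2. Predict by *sampling* (output $\xi_B$ with probability $v_B$) or by *voting* (output a class of greatest total weight).
> 3. Give each active group the loss $g_B$ of $\xi_B$. Set $w_B\leftarrow w_Be^{-\eta g_B}/Z$, where $Z=\sum_{B\text{ active}}v_Be^{-\eta g_B}$.
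> 4. If $\hat y_t\ne y_t$, multiply all weights by $k/(k+1)$, and put expert $t$ in a new group on level 0 with weight $1/(k+1)$.
> 5. For $j=0,1,\dots$: if level $j$ has $k+2$ groups, replace its two oldest by their union on level $j+1$. The union gets the sum of their weights and a fresh copy of Select.

*Figure 1.* MergeExp for discrete classes.

> **Procedure Select**$(n,\eta)$, for a group of $n\ge2$ experts
>
> **Initialization:** $z_1=\dots=z_n=0$ and $\lambda=-n/\eta$.
>
> **Notation:** $\alpha=n/\eta^2$, $\theta=\eta/n$, $d_i=z_i-\lambda$, and $p_i=\alpha/d_i^2$. Let $r_i$ be $p_i$ rounded down to the set $\{0,\theta,(1+\eta)\theta,(1+\eta)^2\theta,\dots\}$, and let $R=\sum_ir_i$.
>
> At each step:
>
> 1. While $R<1$, increase $\lambda$ by 1.
> 2. Pick member $i$ with probability $r_i/R$.
> 3. On receiving its loss $g\in[0,1]$, increase $z_i$ by $g/p_i$.

*Figure 2.* Choosing a member. A group of size one always picks its only member, and its $z$ is that member's total loss.

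The weights always sum to 1, level 0 is never empty, and each level has at most $k+1$ groups at the start of a step. The number of evaluations per step is therefore at most

$$(k+1)\,\big|J\cap[0,\log_2N]\big|.\tag{2}$$

### 3.1. Analysis

A group of $n$ experts pays about $n/\eta$ mistakes to find a good member. An expert joins such a group only after the ensemble has made about $kn$ further mistakes. The cost of searching is thus a small fraction of the very quantity that we are bounding. The next three lemmas make this precise, and hold for any losses in $[0,1]$.

**Lemma 3.1** *Let $G$ be the total loss of the members picked by Select. At all times, for every member $i$ and every outcome of the draws,*

$$G\le(1+7\eta)z_i+3n/\eta.$$

*Each increment of $z_i$ lies in $[0,n/\eta]$, and its mean given the past is at most the loss of member $i$ at that step.*

**Proof** Let $S=\sum_ip_i$. Since $p_i\le(1+\eta)r_i+\theta$, the condition $R<1$ implies $S<1+2\eta<2$. Then $d_i^2>\alpha/2\ge\eta^{-2}$ for every $i$, so raising $\lambda$ by 1 leaves $d_i$ above $1-\eta$ times its old value. It follows that all $d_i$ stay positive, that the loop terminates, and that while $\lambda$ is being raised,

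$$S\le(1+2\eta)/(1-\eta)^2\le1+5\eta.$$

Consider the potential

$$\Phi=(1+5\eta)\lambda-\sum_j\alpha/d_j.$$

It starts at $-(2+5\eta)n/\eta$, and it never exceeds $(1+5\eta)z_i$ because $\lambda<z_i$. Its derivative in $\lambda$ is $1+5\eta-S$, so the loop does not decrease it.

Suppose the picked member has values $d$ and $p$ and suffers loss $g$. Then $\Phi$ increases by

$$\frac\alpha d-\frac\alpha{d+g/p}=\frac g{1+gd/\alpha}\ge g\Big(1-\frac d\alpha\Big)\ge\Big(1-\frac\eta2\Big)g-\frac\eta{2n}\cdot\frac gp.$$

The last step uses $d/\alpha\le\eta/2+d^2/(2\eta\alpha^2)=\eta/2+\eta/(2np)$. Summing over time gives

$$\Big(1-\frac\eta2\Big)G\le(1+5\eta)z_i+(2+5\eta)\frac n\eta+\frac\eta{2n}\sum_jz_j.$$

Member $j$ can be picked only when $p_j\ge\theta$, that is, when $z_j-\lambda\le n\eta^{-3/2}$. Its increment is then at most $n/\eta$. As $\lambda<z_i$ and $z_i$ never decreases, we have $z_j\le z_i+n\eta^{-3/2}+n/\eta$ for all $j$. Therefore

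$$\Big(1-\frac\eta2\Big)G\le(1+5.5\eta)z_i+\Big(2+5.5\eta+\frac{\sqrt\eta}2\Big)\frac n\eta,$$

and the bound follows from $\eta\le1/10$. The claim about the mean holds because $r_i/R\le p_i$. □

Fix an added expert $s$, and let $D$ count the experts added after it. Let $D_j$ be the value of $D$ when $s$ reaches level $j$. A newly merged group is the youngest on its level, so $s$ rises by at most one level per step.

**Lemma 3.2** *We have $k(2^j-1)\le D_j\le(k+1)(2^j-1)$. Whenever $D\ge(k+1)(2^j-1)$, expert $s$ has reached level $j$.*

**Proof** A merge into level $j$ ends a chain of merges out of levels $0,\dots,j-1$, and each of these leaves exactly $k$ groups behind. Their $k(2^j-1)$ members are all younger than $s$, which gives the lower bound.

Younger experts are never on higher levels than older ones. So if $s$ is below level $j$ at the end of a step, then $s$ and its $D$ successors all lie on levels $0,\dots,j-1$. These levels hold at most $(k+1)(2^j-1)$ experts, which gives the other two claims. □

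Let $q_u=\sum_Bv_Bg_B$ be the weighted loss at step $u$. For $t>s$, let $\hat m$ be the sum of all increments to the $z$-value of expert $s$ during $(s,t]$, over all the groups that contain it in turn.

**Lemma 3.3** *Let $U$ be the set of steps in $(s,t]$ at which the group of $s$ is active, and let $D$ be counted through step $t$. For every outcome of the draws,*

$$\sum_{u\in U}q_u\le(1+8\eta)\hat m+\frac{8D}{\eta k}+\frac{2\ln(k+1)}\eta.$$

**Proof** We follow the weight of the group containing $s$. It starts at $1/(k+1)$ or more and never exceeds 1. A merge can only increase it, and each addition multiplies it by $k/(k+1)\ge e^{-1/k}$. At a step $u\in U$ it is also multiplied by $e^{-\eta g}/Z$, where $g$ is the loss of the group. By convexity,

$$Z\le1-(1-e^{-\eta})q_u\le e^{-\eta(1-\eta/2)q_u}.$$

Writing $G$ for the sum of these losses $g$ and taking logarithms, we get

$$\Big(1-\frac\eta2\Big)\sum_{u\in U}q_u\le G+\frac D{\eta k}+\frac{\ln(k+1)}\eta.$$

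Suppose $s$ ends on level $j$. By Lemma 3.2, the sizes of its groups above level 0 sum to $2(2^j-1)\le2D/k$. On level 0, the group's loss equals the $z$-value of $s$. Lemma 3.1 therefore gives $G\le(1+7\eta)\hat m+6D/(\eta k)$. Substituting and dividing by $1-\eta/2$ completes the proof. □

**Theorem 3.4** *For $0<\varepsilon\le1$, MergeExp can be made $(1+\varepsilon,\ O(\varepsilon^{-1}\log(1/\varepsilon)))$-competitive with $O(\varepsilon^{-2}\log N)$ evaluations per step.*

**Proof** Make all levels active, predict by sampling, and set $\eta=\varepsilon/10$ and $k=\lceil8/\eta^2\rceil$. Condition on the run through step $s$, and write $M=M(s,t)$ and $m=m(s,t)$. We have $D=M$ and $\mathbb EM=\mathbb E\sum_uq_u$. Lemma 3.1 gives $\mathbb E\hat m\le m$. By Lemma 3.3,

$$(1-\eta)\,\mathbb EM\le(1+8\eta)m+2\ln(k+1)/\eta.$$

Since $(1+8\eta)/(1-\eta)\le1+10\eta$, the mistake bound follows. The evaluation count is (2). □

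### 3.2. Optimizing Parameters

If a larger ratio is acceptable, most levels can be inactive. The reason is that a good expert is unlikely to pass through even one active level unnoticed.

**Lemma 3.5** *Let MergeExp vote, with $\eta=1/10$ and $k=1000$. Condition on a run through step $s$ in which $s$ is added, and write $M=M(s,t)$ and $m=m(s,t)$. For every active level $j\ge1$,*

$$\Pr(M\ge2002\cdot2^j)\le(m/2^j)^5.$$

**Proof** Let $X$ be the part of $\hat m$ collected while $s$ is on levels at most $j$.

Suppose $M\ge2002\cdot2^j$. By Lemma 3.2, $s$ reaches level $j+1$ at some step $t'\le t$, with $D_{j+1}\ge1500\cdot2^j$ and $D_j\le0.501D_{j+1}$. The algorithm makes $D_{j+1}-D_j$ mistakes while $s$ is on level $j$, and $q_u\ge1/2$ at each of them. Applying Lemma 3.3 to $(s,t']$ gives

$$0.24D_{j+1}\le1.8X+0.08D_{j+1}+139.$$

Hence $X\ge5c$, where $c=10\cdot2^j$.

It remains to bound $\Pr(X\ge5c)$. If $m=0$ then $X=0$, and if $m\ge2^j$ there is nothing to prove. Otherwise, put $\sigma=\ln(c/m)>0$. The increment $X_u$ at step $u$ lies in $[0,c]$ and has conditional mean at most $\ell_{u,s}$. By convexity, $e^{\sigma X_u/c}$ has conditional mean at most $\exp(e^\sigma\ell_{u,s}/c)$. Thus $\mathbb Ee^{\sigma X/c}\le e$, and Markov's inequality gives $\Pr(X\ge5c)\le e(m/c)^5\le(m/2^j)^5$. □

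If the active levels are $0=j_0<j_1<j_2<\cdots$, the lemma implies

$$\frac{\mathbb EM}{2002}\le2^{j_1}+\sum_{i\ge1}2^{j_{i+1}}\min\{1,(m/2^{j_i})^5\}.\tag{3}$$

Summing separately over $2^j\le m$ and $2^j>m$ also shows that

$$\sum_{j\ge1}2^j\min\{1,(m/2^j)^5\}\le4m.\tag{4}$$

**Theorem 3.6** *For $\rho\ge2$, MergeExp can be made $(\rho,O(\rho))$-competitive with $O(1+\log N/\log\rho)$ evaluations per step.*

**Proof** For $\rho<2^{14}$, use Theorem 3.4 with $\varepsilon=1$. Otherwise use the parameters of Lemma 3.5, and let $J$ consist of the multiples of $h=\lfloor\log_2\rho\rfloor-13$. By (3) and (4),

$$\mathbb EM\le2002\cdot2^h(1+4m)\le\rho(m+1).$$

By (2), there are at most $1001(1+h^{-1}\log_2N)$ evaluations per step. □

### 3.3. Lower Bounds

Our lower bounds allow the algorithm to know $T$ and to evaluate experts that were never added. We use binary labels and $\mathbf x_t=t$. The base learner remembers only how many examples it has seen, and predicts $\xi_{t,s}=f(t-s,t)$ for some function $f$. Every table of predictions arises in this way.

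Let $P$ be the distribution under which all labels $y_t$ and all error bits $\ell_{t,s}$ are independent fair coins. Under $P$, the predictions carry no information about the label, so $P(A_s)=1/2$ for $s\ge1$. For a random instance, multiplying (1) by $\Pr(A_s)$ and averaging shows that (1) still holds, with $m(s,t)$ replaced by its mean given $A_s$.

We perturb $P$ by changing the biases of the error bits of one expert $s$, keeping all bits independent. The predictions of the other experts at step $t$ remain independent of $(y_t,\ell_{t,s})$. Hence so does the decision whether to evaluate $s$ before predicting. This gives the following fact.

> $(*)$ If the algorithm predicts without evaluating $s$, it errs with conditional probability $1/2$. If it first evaluates $s$, and $\ell_{t,s}$ has mean $1/2-\delta$ with $\delta\ge0$, it errs with conditional probability at least $1/2-\delta$.

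The *age* of expert $s$ at step $t$ is $t-s$. The next lemma says that every expert must be retested at every scale of age.

**Lemma 3.7** *Let $a$ be an integer, and assume one of the following.*

*(i) The algorithm is $(\rho,b)$-competitive up to $\tilde m\le\infty$, and $2b\le a\le\tilde m$. Put $\Lambda=\lceil4\rho\rceil$ and $\kappa=1$.*

*(ii) The algorithm is $(1+\varepsilon,b)$-competitive with $\varepsilon\le1/16$. Put $\Lambda=2$ and $\kappa=\lceil(16\varepsilon)^{-2}\rceil$, and assume $a\ge\max\{b/\varepsilon,4\kappa\}$.*

*Let $s\ge1$ satisfy $s+\Lambda a\le T$, and let $Q$ be the number of steps in $W=(s+a,s+\Lambda a]$ at which $s$ is evaluated. Then $P(Q\ge\kappa\mid A_s)\ge1/25$.*

**Proof** Put $\delta=1/2$ in case (i) and $\delta=8\varepsilon$ in case (ii). Let $P'$ give the error bits of $s$ in $W$ mean $1/2-\delta$. Condition on $A_s$ throughout. This event is independent of the error bits of $s$.

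In case (i), $m(s,s+\Lambda a)\le a\le\tilde m$ always holds under $P'$. So in both cases (1) applies, and together with $(*)$ it gives

$$\frac{\Lambda a}2-\delta\,\mathbb E'Q\le\rho\Big(\frac{\Lambda a}2-\delta|W|\Big)+b.\tag{5}$$

In case (i) this yields $\mathbb E'Q\ge\Lambda a-\rho a-2b\ge\Lambda a/2$. In case (ii) it yields $\delta\,\mathbb E'Q\ge\delta a-\varepsilon a-b\ge3\delta a/4$. Either way, $\mathbb E'Q\ge|W|/2$. Since $Q\le|W|$ and $\kappa-1\le|W|/4$, we get $P'(Q\ge\kappa)\ge1/3$.

We may generate the run by taking the error bit of $s$ from an independent list $Z_1,Z_2,\dots$ at each step of $W$ where $s$ is evaluated. The event $Q\ge\kappa$ is determined by $Z_1,\dots,Z_{\kappa-1}$ and by randomness that has the same law under $P$ and $P'$. The likelihood ratio of these $\kappa-1$ bits has second moment $(1+4\delta^2)^{\kappa-1}\le e$ under $P$. By the Cauchy–Schwarz inequality, $1/9\le e\,P(Q\ge\kappa)$. □

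**Theorem 3.8** *There is an absolute constant $c>0$ with the following property. For all $\rho,b$ and all $T\ge T_0(\rho,b)$, every $(\rho,b)$-competitive algorithm makes at least $c\,\varphi(\rho)\,T\log T$ evaluations in expectation on some instance of length $T$.*

**Proof** Use case (ii) of Lemma 3.7 if $\rho\le17/16$, and case (i) otherwise. Let $a_0$ be the least admissible $a$. For each $1\le s\le T/2$, apply the lemma with $a=a_0\Lambda^i$ for every $i\ge0$ such that $a_0\Lambda^{i+1}\le T/2$. The resulting windows for $s$ are disjoint. The expected number of evaluations under $P$ is therefore at least

$$\Big\lfloor\frac T2\Big\rfloor\cdot\frac12\cdot\frac\kappa{25}\cdot\Big\lfloor\log_\Lambda\frac T{2a_0}\Big\rfloor.$$

In both cases $\kappa/\ln\Lambda=\Omega(\varphi(\rho))$, and some instance attains the average. □

For large $T$, the evaluation counts in Theorems 3.4 and 3.6 are thus optimal up to an absolute constant. This remains true against algorithms that are charged only for their average number of evaluations.

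## 4. MergeExp for Continuous Classes

Now labels and predictions lie in $[0,1]$, and the loss is $|\hat y_t-y_t|$. As in the continuous version of AddExp, expert $s$ is added when the loss at step $s$ is at least $\tau\in(0,1]$. Competitiveness is defined by (1), with total losses in place of mistakes. MergeExp now predicts $\sum_Bv_B\xi_B$ and uses the new condition in step 4.

**Theorem 4.1** *For $0<\varepsilon\le1$, MergeExp can be made $(1+\varepsilon,\ O(\varepsilon^{-1}\log(1/(\varepsilon\tau))))$-competitive with $O(\tau^{-1}\varepsilon^{-2}\log N)$ evaluations per step.*

**Proof** Make all levels active, and set $\eta=\varepsilon/10$ and $k=\lceil8/(\tau\eta^2)\rceil$. Let $L$ be the algorithm's loss on $(s,t]$. Convexity gives $L\le\sum_uq_u$, and the rule for adding experts gives $D\le L/\tau$. By Lemma 3.3,

$$(1-\eta)L\le(1+8\eta)\hat m+2\ln(k+1)/\eta.$$

Now take expectations as in Theorem 3.4. □

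The extra factor $1/\tau$ is necessary, because small losses can add many experts while revealing nothing about them.

**Theorem 4.2** *Let $\varepsilon\le1/16$, $\tau\le1/2$ and $T\ge T_0(\varepsilon,\tau,b)$. If a $(1+\varepsilon,b)$-competitive algorithm makes at most $K$ evaluations at every step, then $K=\Omega(\tau^{-1}\varepsilon^{-2}\log T)$.*

**Proof** Let $r=\lfloor1/(2\tau)\rfloor$. Generate the steps divisible by $r$ as under $P$. Fact $(*)$ holds at these steps, with expected absolute loss in place of error probability. At every other step, let all experts predict $\tau$ and draw the label uniformly from $\{0,2\tau\}$. There the algorithm's expected loss is at least $\tau$. At steps of either kind its loss is at least $\tau$ with probability at least $1/2$, so $\Pr(A_s)\ge1/2$.

Take $a$, $\delta$ and $\kappa$ as in case (ii) of Lemma 3.7. Let $W$ consist of the $a$ multiples of $r$ in $(s+ra,s+2ra]$, and put $\nu=1/2+(r-1)\tau\le1$. Inequality (5) becomes

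$$2a\nu-\delta\,\mathbb E'Q\le(1+\varepsilon)(2a\nu-\delta a)+b.$$

Thus $\delta\,\mathbb E'Q\ge\delta a-2\varepsilon a-b\ge\delta a/2$. The rest of the proof of Lemma 3.7 applies unchanged, so $Q\ge\kappa$ with probability at least $1/25$ given $A_s$.

Sum over $s\le T/2$ and over $a=a_02^i$ with $2ra\le T/2$. This gives $\Omega(\kappa T\log T)$ expected evaluations, all made at the at most $T/r$ steps divisible by $r$. Hence $K=\Omega(r\kappa\log T)$. □

## 5. Pruning

We return to discrete classes and suppose that an integer bound $\tilde m\ge2$ is known. Kolter and Maloof's Oldest First rule discards the oldest expert when the ensemble is full. Their Corollary 3.2 and Theorem 5.1, with $\beta=1/2$ and $\gamma=1/8$, show that AddExp with this rule is $(6,18)$-competitive up to $\tilde m$. It is deterministic and holds $O(\min\{\tilde m,T\})$ experts.

A *pruning algorithm* is one that holds a set of experts, can insert expert $s$ only at step $s$, and evaluates only experts that it holds. It may be randomized. Oldest First is optimal both among pruning algorithms and among deterministic ones.

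**Theorem 5.1** *Fix $\rho$ and $b$, and let $\mu=\min\{\tilde m,T\}$ be large enough in terms of them. Suppose an algorithm is $(\rho,b)$-competitive up to $\tilde m$.*

*(a) If it is deterministic, it averages $\Omega(\mu/\rho)$ evaluations per step on some instance.*

*(b) If it is a pruning algorithm, the expected average number of experts that it holds is $\Omega(\mu/\rho)$ on some instance.*

**Proof** For (a), answer 0 to each evaluation made before the prediction, and choose the label opposite to the prediction. Set all remaining expert predictions at that step equal to the label. Since the algorithm is deterministic, this defines a fixed instance. Every step is a mistake, and an expert errs only when it is evaluated.

Put $a=\lfloor\mu/2\rfloor$. For each $s\le T/2$ we have $m(s,s+a)\le\tilde m$, so (1) gives $a\le\rho\,m(s,s+a)+b$. Each such expert is therefore evaluated at least $(a-b)/\rho$ times.

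For (b), apply Lemma 3.7(i) with $a=\lfloor\mu/(2\Lambda)\rfloor$. Each expert $1\le s\le T/2$ is evaluated at an age above $a$ with probability at least $1/50$. In that event it has been held for at least $a$ steps. Summing over $s$ proves the claim. □

MergeExp is subject to neither restriction, and it benefits from knowing $\tilde m$. One might hope that $O(\log\tilde m)$ evaluations would suffice. However, an expert that has failed only a few tests may have made no other mistakes, so it cannot safely be ignored forever.

**Lemma 5.2** *Suppose an algorithm is $(\rho,b)$-competitive up to $\tilde m$. Let $B=\lceil\rho\tilde m+b\rceil$ and $C=16B+1$, and assume $T\ge2C$. Under $P$, given $A_s$, each expert $1\le s\le T/2$ is evaluated more than*

$$\min\{\tilde m,\ \log_3\log_C(T/2)\}$$

*times with probability at least $1/2$.*

**Proof** Condition on $A_s$. For a finite set $F$ of positive integers, define

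$$H(F)=|F|+16B\prod_{a\in F}a^2.$$

Call $F$ *admissible* if $|F|\le\tilde m$ and $H(F)\le T/2$. Let $E_F$ be the event that $F$ is exactly the set of ages in $[1,H(F)]$ at which $s$ is evaluated.

Fix an admissible $F$. For $F'\subseteq F$, let $P_{F'}$ be the perturbation of $P$ in which $s$ errs exactly at the ages in $F'$. The event $E_F$ depends on the error bits of $s$ only through those in $F$. Hence $P(E_F)$ is the average of $P_{F'}(E_F)$ over all $F'\subseteq F$.

Under $P_{F'}$, expert $s$ makes at most $\tilde m$ mistakes. By (1), the algorithm then makes at most $B$ expected mistakes in $(s,s+H(F)]$. By $(*)$, it makes at least $\frac12(H(F)-|F|)\,P_{F'}(E_F)$. Therefore $P(E_F)\le\frac18\prod_{a\in F}a^{-2}$, and

$$\sum_{F\text{ admissible}}P(E_F)\le\frac18\prod_{a\ge1}(1+a^{-2})=\frac{\sinh\pi}{8\pi}<\frac12.$$

Suppose that none of these events occurs, and let $a_1<a_2<\cdots$ be the ages at which $s$ is evaluated. We claim that $a_{i+1}$ exists and is at most $C^{3^i}$ whenever $0\le i\le\tilde m$ and $C^{3^i}\le T/2$. By induction, the set $F=\{a_1,\dots,a_i\}$ satisfies

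$$H(F)\le C\prod_{l\le i}a_l^2\le C^{1+2(1+3+\dots+3^{i-1})}=C^{3^i}.$$

So $F$ is admissible. All ages in $F$ are at most $H(F)$ and $E_F$ fails, so there is a further evaluation by age $H(F)$. This proves the claim, and with it the lemma. □

MergeExp matches this bound when its highest active levels are spaced so that their group sizes grow doubly exponentially.

**Theorem 5.3** *Fix $\rho,b\ge20000$. For $\tilde m\ge2$ and $T\ge T_0(\rho,b)$, let $K^*$ be the least $K$ for which some algorithm with at most $K$ evaluations at every step is $(\rho,b)$-competitive up to $\tilde m$. Then*

$$K^*=\Theta\big(\min\{\tilde m,\ \log T,\ \log\tilde m+\log\log T\}\big),$$

*with constants depending only on $\rho$ and $b$.*

**Proof** *Upper bound.* Oldest First gives $K^*=O(\tilde m)$. For the other two terms, put $h=\lceil\log_2\tilde m\rceil$ and run MergeExp as in Lemma 3.5 with

$$J=\{0,1,\dots,h\}\cup\{h+2^i:i\ge0\}.$$

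By (2), it makes $O(\min\{\log T,\ \log\tilde m+\log\log T\})$ evaluations per step.

Let $m\le\tilde m\le2^h$. By (4), levels $1,\dots,h$ contribute at most $8m$ to the sum in (3). Level $h+2^i$ contributes at most

$$2^{h+2^{i+1}}\big(m/2^{h+2^i}\big)^5\le m\,2^{-3\cdot2^i},$$

and these terms sum to at most $m$. Hence $\mathbb EM\le2002(2+9m)\le\rho m+b$.

*Lower bound.* We have $K^*\ge1$, because an algorithm with no evaluations errs at rate $1/2$ even when some expert is perfect. Let $\mu=\min\{\tilde m,T\}$. Repeat the proof of Theorem 3.8 with case (i) of Lemma 3.7, using the windows with $a_0\Lambda^{i+1}\le\mu/2$. Together with $K^*\ge1$, this gives $K^*=\Omega(\log\mu)$.

Let $C=\Theta(\tilde m)$ be as in Lemma 5.2. If $T<2C$, then $\log\mu=\Omega(\log T)$ and we are done. Otherwise $\mu=\tilde m$, and summing Lemma 5.2 over $s$ gives

$$K^*=\Omega\big(\min\{\tilde m,\ \log_3\log_C(T/2)\}\big).$$

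Here $\log_3\log_C(T/2)=\log_3\ln(T/2)-O(\log\tilde m)$. Adding a suitable multiple of the bound $K^*=\Omega(\log\tilde m)$, we obtain

$$K^*=\Omega\big(\log\tilde m+\min\{\tilde m,\log\log T\}\big),$$

which implies the theorem. □

For $T\ge\tilde m$, Oldest First therefore uses the optimal order of evaluations only when $T$ is doubly exponential in $\tilde m$.

## 6. Running Time

If each expert must be trained separately, one example at a time, then the proof of Theorem 5.1(b) also forces $\Omega(\mu/\rho)$ training updates per step on average. Saving time thus requires shared training.

A base learner has *additive statistics* if

$$\xi_{t,s}=f\Big(\sum_{u=s}^{t-1}\psi(\mathbf x_u,y_u),\ \mathbf x_t\Big)$$

for some vector-valued $\psi$. Naive Bayes and least squares, the two base learners in Kolter and Maloof's experiments, have this form. So does the learner in our lower bounds, with $\psi=1$ and $f$ a black box.

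**Theorem 6.1** *Fix $\eta$ and $k$, and suppose the base learner has additive statistics. MergeExp can be implemented so that each step uses one call to $\psi$, $O(\log N)$ vector operations and calls to $f$, and $O(\log^4N)$ further arithmetic operations amortized. It stores $O(N)$ vectors.*

**Proof** Keep the running sum of $\psi$. When expert $s$ is added, save the value that this sum had before example $s$. An evaluation is then one subtraction and one call to $f$.

For Select, keep the $z_i$ in a balanced search tree with subtree sizes. Given $\lambda<\min_iz_i$, we test whether $R\ge1$ as follows. If the largest $p_i$ is at least 2, the answer is yes. Otherwise $r_i$ is a monotone step function of $z_i$ with $O(\log n)$ values, so $O(\log n)$ rank queries compute $R$. The same queries let us draw a member.

The loop of Select stops with $0<\min_id_i\le n\eta^{-3/2}$, and $R$ is monotone in $\lambda$. Binary search therefore finds the stopping point with $O(\log n)$ tests. Each of the $O(\log N)$ groups thus costs $O(\log^3N)$ per step. A merge costs time linear in the size of the group, and each expert takes part in $O(\log N)$ merges. □

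## 7. Concluding Remarks

We determined, up to constant factors, how many evaluations an ensemble needs to compete with the actual performance of every expert that it adds. Pruning cannot improve on Oldest First. Merging and random sampling reduce the count exponentially, and the resulting dependence on the competitive ratio, the threshold $\tau$, and the mistake bound $\tilde m$ is optimal in the ranges stated above.

Our constants are large, and we have not tested MergeExp empirically. The lower bounds concern black-box learners, so a particular learner such as naive Bayes may admit fewer evaluations or less storage. The exact leading constant in Theorem 3.8 also remains open.
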